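\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[skip=0.6em]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{\textbf{Social welfare before fixation under state-dependent reward and punishment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen et al.\ evaluate an institution that promotes cooperation by its expected total social welfare: the population's payoff, minus the institution's spending, accumulated until one strategy fixes. They optimise over constant incentives, for which this welfare is of order $N^2\log N$ in a population of size $N$. We ask what the institution does if it may adapt the incentive to the number of cooperators.

We solve this control problem for the Donation Game and the Public Goods Game in a well-mixed population under the Fermi rule, and we find its asymptotics as $N\to\infty$ at fixed selection intensity. For rewards of efficiency $a<1$ there is an explicit threshold $a_c$. Below it, the best policy is never to reward. Above it, the optimal welfare is of order $Ne^{B(N-\log^*N)}$, where $B$ is the scaled advantage of defection and $\log^*$ is the iterated logarithm. The optimal institution then keeps at most $\log^*N+O(1)$ cooperators on average, although the usual fixation-based frequency of cooperation tends to one. Punishment always gives exponential welfare, at an explicit smaller rate. Hence, for $a\ne a_c$, the better instrument does not depend on the efficiency of punishment. Finally, in both exponential cases, an institution limited to $k$ inspections of the population attains welfare of order $N^3k/\log k$, for $2\le k\le\exp(N/\log^3N)$. These gains come from delaying fixation, and they show how the objective can mislead when it is used to design adaptive institutions.
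\end{abstract}

\section{Introduction}

Rewards and fines administered by an institution are a standard way of sustaining cooperation in a social dilemma. For finite populations, their design has mostly been studied as a problem of reaching a target frequency of cooperation at least cost \cite{HT,DH}. Nguyen et al.\ \cite{source,earlier} proposed maximising social welfare instead. They add up the payoff of the population, net of institutional spending, over the rounds between the appearance of a mutant and the next fixation. Two conclusions of \cite{source} stand out. For lossy rewards and strong selection, the best reward is either zero or close to the value that makes cooperation and defection equally profitable. Also, reward dominates punishment when an explicit inequality between their efficiencies holds.

Both conclusions concern an incentive that is the same in every round. Yet the institution pays per head, so it has access to the number of cooperators. \emph{What does a welfare-maximising institution do if it may use this number, and how much is the information worth?}

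State-dependent incentives have been studied for cost minimisation, through threshold schemes in finite populations \cite{HT,DDH} and through optimal control of the replicator equation \cite{WCS}. The welfare of threshold schemes on a lattice was simulated in \cite{earlier}. Maximising the objective of \cite{source} differs from minimising cost in an important way, because an additional round can now be profitable. The closest work therefore concerns the maintenance of polymorphism. Fischer, V\'azquez-Garc\'ia and Mustonen \cite{FVM} showed that a bounded threshold control keeps a Wright--Fisher population polymorphic for a very long time, and they examined intermittent monitoring. See also \cite{NE} for intermittent monitoring of a quantitative trait, and \cite{HK} for exit-time control of a Moran process with an entropic cost. It is also known in reinforcement learning that positive per-step payoffs encourage an agent to prolong an episode \cite{Kos}.

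It is thus not new that feedback can delay fixation. The questions here are when delay pays for itself, where the population should be held, and how large the optimum is when incentives are unbounded but costly. We answer them as follows.
\begin{itemize}
\item Adaptive reward is useless in large populations below an explicit efficiency and exponentially valuable above it. We determine the optimal welfare up to a constant factor, the shape of the optimal policy, and the exponential rate inside the transition window.
\item Adaptive punishment is always exponentially valuable. Its ranking against reward can be the opposite of the ranking for constant incentives.
\item We find the order of the optimal welfare as a function of the number of inspections, from none to almost exponentially many. The upper bound covers adaptively timed inspections and arbitrary incentives between them.
\end{itemize}

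\subsection*{Organisation of the paper}
Section \ref{sec:model} sets up the control problem and Section \ref{sec:main} states the results. Section \ref{sec:num} gives numerical examples, and Section \ref{sec:conc} concludes. The proofs are in Appendices \ref{app:general} (the optimal policy), \ref{app:reward} (reward), \ref{app:punish} (punishment) and \ref{app:inspect} (limited monitoring).

\section{Models and Methods}\label{sec:model}

\subsection{Evolutionary dynamics and social dilemmas}
We use the model of \cite{source}. A well-mixed population has $N\ge3$ players, of whom $X_t$ cooperate in round $t$. With $j$ cooperators, a cooperator's payoff minus a defector's payoff is a constant $\delta<0$, and the total payoff is $Gj$ for a constant $G>0$. In the Donation Game (DG) with benefit $b$ and cost $c<b$,
\[
\delta=-c-\frac b{N-1},\qquad G=b-c .
\]
In the Public Goods Game (PGG) with contribution $c$, group size $n$ and factor $1<r<n$,
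\[
\delta=-c\Big(1-\frac{r(N-n)}{n(N-1)}\Big),\qquad G=c(r-1).
\]

The institution spends $\theta\ge0$ per cooperator to raise that player's payoff by $a\theta$, or $\theta$ per defector to lower that player's payoff by $\hat a\theta$. \textbf{We assume $0<a<1$ and $\hat a>0$ throughout}, so that both instruments carry a social cost. Let $\beta>0$ be the selection intensity and put $B=-\beta\delta>0$. The \emph{strength} of the incentive is $s=\beta a\theta$ for reward and $s=\beta\hat a\theta$ for punishment. Under the Fermi rule, the chain moves from $j$ to $j+1$ with probability $\nu_jp(s)$ and to $j-1$ with probability $\nu_jq(s)$, and otherwise stays at $j$, where
\[
\nu_j=\frac{j(N-j)}{N^2},\qquad p(s)=\frac1{1+e^{B-s}},\qquad q(s)=1-p(s).
\]
The strength $s=B$ makes the dynamics neutral. The initial state is $1$ or $N-1$, each with probability $1/2$, and $\tau$ is the time of absorption at $0$ or $N$.

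\subsection{Social welfare of a policy}
The welfare of a round in state $j$ is $Gj-(1-a)j\theta$ under reward and $Gj-(1+\hat a)(N-j)\theta$ under punishment. For punishment we also allow a charge of $\lambda NG$ per round, where $0\le\lambda<1$. This lets us test whether penalising elapsed time changes the conclusions. The objective of \cite{source} is the case $\lambda=0$.

In all cases the welfare of a round can be written as $N^2G\,\nu_j\,(\alpha_j-\chi_js)$, with
\begin{align*}
\text{reward:}&& \alpha_j&=\frac1{N-j},& \chi_j&=\frac{\kappa}{N-j},& \kappa&=\frac{1-a}{a\beta G},\\
\text{punishment:}&& \alpha_j&=\frac{1-\lambda}{N-j}-\frac\lambda j,& \chi_j&=\frac{\hat\kappa}{j},& \hat\kappa&=\frac{1+\hat a}{\hat a\beta G}.
\end{align*}
A \emph{policy} chooses a strength in each round, possibly at random and using the whole history. Its welfare is the expected sum of the welfare of the rounds $t<\tau$. We write $SW^*$ for the supremum over reward policies, $\widehat{SW}{}^*_\lambda$ for the supremum over punishment policies, and $W^*$ for either.

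Let $H_N=\sum_{j=1}^{N-1}1/j$. For a constant incentive, the formula of \cite{source} shows that the expected total game payoff is $\frac12N^2G$ times a number in $[H_N,2H_N+\frac32]$. The best constant incentive therefore has welfare of order $N^2\log N$ when $\lambda=0$.

A policy is \emph{stationary} if it uses a fixed strength $s_j$ in each state $j$. Let $\rho_C$ and $\rho_D$ be the resulting fixation probabilities of one cooperator and of one defector. The frequency of cooperation used in \cite{HT,DH,source} is $\omega=\rho_C/(\rho_C+\rho_D)$. The usual birth--death formula gives
\begin{equation}\label{eq:omega}
\frac{\omega}{1-\omega}=\exp\sum_{j=1}^{N-1}(s_j-B).
\end{equation}

\subsection{The price of holding the population still}
Let $s_*>B$ be the unique positive solution of $sp'(s)=p(s)-p(0)$ (see Lemma \ref{lem:phi}). Define
\begin{equation}\label{eq:ell}
\gamma=1+\cosh(s_*-B),\qquad \ell=\gamma\tanh\frac B2,\qquad \xi(s)=s-\ell-\gamma\big(p(s)-q(s)\big).
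\end{equation}
The function $\xi$ is non-negative and vanishes exactly at $0$ and $s_*$. Thus $\ell$ is the least average strength that gives zero average drift, and it is attained by mixing $0$ and $s_*$. It satisfies $B/2<\ell<B$.

In asymptotic statements $N\to\infty$, and the game parameters, $\beta$, $a$, $\hat a$ and $\lambda$ are fixed unless we say otherwise. Then $B$, $s_*$, $\gamma$ and $\ell$ depend slightly on $N$ and converge to positive limits. We put
\begin{equation}\label{eq:ac}
\varepsilon=\kappa\ell-1,\qquad a_c=\lim_{N\to\infty}\frac{\ell}{\ell+\beta G}.
\end{equation}
The limit of $\varepsilon$ is negative if $a>a_c$ and positive if $a<a_c$. In the DG, $c/(2b-c)<a_c<c/b$.

We write $f\asymp g$ if $f/g$ lies between two positive constants for all large $N$. The iterated logarithm is defined by $\log^*y=0$ for $y\le1$ and $\log^*y=1+\log^*(\log y)$ for $y>1$.

\section{Main results}\label{sec:main}

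\subsection{The optimal policy}
For each $N$ the problem reduces to one monotone equation in one unknown. Define
\begin{equation}\label{eq:phi}
\phi(y)=\min_{s\ge0}\Big\{e^{B-s}y+\frac{\xi(s)}{p(s)}\Big\},
\end{equation}
and let $s(y)$ be the smallest minimiser. Put $L_j=\alpha_j-\chi_j(\ell-\gamma)$ and $M_j=\chi_j(\ell+\gamma)-\alpha_j$.

\begin{theorem}[Exact solution]\label{thm:exact}
For either instrument and every $N\ge3$, exactly one sequence $D_1,\dots,D_N$ satisfies $\sum_jD_j=0$ and
\begin{equation}\label{eq:rec}
D_{j+1}=M_j+\chi_j\phi(y_j),\qquad y_j=\frac{D_j-L_j}{\chi_j}\qquad(1\le j\le N-1).
\end{equation}
The stationary policy $s_j=s(y_j)$ is optimal among all policies, and
\[
W^*=\tfrac12N^2G\,(D_1-D_N).
\]
The states with $s_j>0$ form a possibly empty interval, on which $s_j\ge s_*>B$.
\end{theorem}

We call this \emph{the optimal policy}, and we call the states with $s_j>0$ \emph{active}. The optimal policy never uses the neutralising strength $B$.

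\subsection{Reward}

\begin{theorem}[Phase transition for reward]\label{thm:reward}\

\textbf{(1) Above the threshold.} If $a_c<a<1$, then
\[
SW^*\asymp N\,e^{B(N-\log^*N)} .
\]
For large $N$ the optimal policy has the following properties.
\begin{enumerate}
\item[(i)] The active states are $1,\dots,h$, where $h=\log^*N+O(1)$.
\item[(ii)] The strengths satisfy $s_1=B(N-h)+O(1)$ and $s_{j+1}=\log s_j+O(1)$ for $1\le j<h$.
\item[(iii)] The frequency of cooperation is $\omega=1-O(1/N)$, but the time-averaged number of cooperators before absorption satisfies
\[
\frac{\E\sum_{t<\tau}X_t}{\E\tau}\le\log^*N+O(1).
\]
\end{enumerate}

\textbf{(2) Below the threshold.} If $0<a<a_c$, then for all large $N$ the optimal policy never rewards.

\textbf{(3) The transition window.} Let $m_*=N$ if $\varepsilon\le0$, and let $m_*=\min\{N,\coth(B/2)/(2\varepsilon)\}$ if $\varepsilon>0$. Uniformly for $a$ in compact subsets of $(0,1)$,
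\[
\log SW^*=Bm_*+O(\log N).
\]
\end{theorem}

Above the threshold, the institution protects a few cooperators from extinction and lets selection prevent them from spreading. Raising $h$ by one shortens the lifetime of this arrangement by a factor $e^B$, so $h$ should be small. On the other hand, a large reward is affordable only in a state that is rarely reached. The compromise is a tower of exponentials, which reaches height $N$ in $\log^*N$ steps. Part (3) shows that the exponential rate falls from $B$ to $0$ as $a$ varies on the scale $1/N$.

\subsection{Institutional punishment vs institutional reward}

\begin{theorem}[Punishment]\label{thm:punish}
For every $\hat a>0$ and $0\le\lambda<1$,
\[
\widehat{SW}{}^*_\lambda\asymp\exp\Big(\frac{(1-\lambda)BN}{1+\hat\kappa\ell}\Big).
\]
For large $N$ the active states are $1,\dots,h$, where
\[
h=N\,\frac{\lambda+\hat\kappa\ell}{1+\hat\kappa\ell}+O(1).
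\]
\end{theorem}

So the optimal institution stops punishing while a positive fraction of the population still defects. Charging it any fixed fraction $\lambda<1$ of the full-cooperation payoff per round leaves the gain from delay exponential. Theorems \ref{thm:reward} and \ref{thm:punish} give the following comparison at once.

\begin{corollary}\label{cor:compare}
For every $\hat a>0$, the ratio $SW^*/\widehat{SW}{}^*_0$ grows exponentially in $N$ if $a_c<a<1$, and decays exponentially if $0<a<a_c$.
\end{corollary}

For constant incentives, Corollary 1 of \cite{source} implies that a reward of fixed efficiency $a>1/2$ is at least as good as every punishment when $N$ is large. In the DG with $b<3c/2$ we have $a_c>1/2$. For $1/2<a<a_c$, feedback therefore reverses the ranking, however inefficient the punishment is.

\subsection{Limited monitoring}
A \emph{$k$-inspection policy} reads $X_t$ in at most $k$ rounds and receives no other information, whether about $X_0$ or through its own bills. It chooses the inspection times and all strengths using the clock, its earlier readings and independent randomisation. Let $W^{(k)}$ be the supremum of the welfare over these policies.

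\begin{theorem}[The value of $k$ inspections]\label{thm:inspect}
Consider reward with $a_c<a<1$, or punishment with $\hat a>0$ and $\lambda=0$. Uniformly for $0\le k\le\exp(N/\log^3N)$,
\[
W^{(k)}\asymp N^3\,\frac{k+2}{\log(k+2)} .
\]
\end{theorem}

A clock alone thus raises the order of the welfare from $N^2\log N$ to $N^3$. Inspections then have almost constant returns. In this range of $k$, the two instruments are within a constant factor of each other.

\subsection*{Idea of the proofs}
The Bellman equation of a birth--death chain is a first-order recursion for the increments of the value function. This device is standard in queueing control \cite{GH}, as is the verification argument \cite{Put}. The tangent construction \eqref{eq:ell} puts the recursion in a form that contracts positive values, logarithmically when they are large, and expands negative values by the factor $e^B$. The recursion is driven by the profit $g_j$ of a round trip between $j$ and $j+1$. The state at which $g_j$ changes sign determines the exponential rate, and the logarithmic contraction produces $\log^*N$.

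Theorem \ref{thm:inspect} needs a Gaussian lower bound on the probability of absorption that holds for every time-dependent incentive. We obtain it by adapting Nash's method of averaging the logarithm of a solution \cite{Nash}. The method applies because selection acts as a divergence-free drift for the weights $1/\nu_j$. For diffusions, Gaussian bounds in the presence of such drifts go back to Osada \cite{Osada}.

\section{Numerical examples}\label{sec:num}
The values in this section are evaluations of closed formulas. The equation for $s_*$ is equivalent to
\[
e^B=\frac{e^{s_*}-1-s_*}{e^{-s_*}-1+s_*},
\]
so $s_*$ parametrises all the constants. Table \ref{tab} lists their large-$N$ limits for the DG with $b=2c$.

\begin{table}[ht]
\centering
\begin{tabular}{rrrcc}
\toprule
$s_*$ & $B=\beta c$ & $\ell$ & $a_c$ & $h/N$ for punishment ($\hat a=1$, $\lambda=0$)\\
\midrule
1 & 0.669 & 0.663 & 0.498 & 0.665\\
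4 & 2.799 & 2.489 & 0.471 & 0.640\\
12 & 9.602 & 6.545 & 0.405 & 0.577\\
50 & 46.108 & 25.510 & 0.356 & 0.525\\
\bottomrule
\end{tabular}
\caption{The reward threshold, and the fraction of cooperators at which punishment stops.}\label{tab}
\end{table}

The effect is already large at moderate sizes. Take $N=100$, $b=2$, $c=1$ and $a=0.8$, as in \cite{source}, with $\beta=1$. Then $B=101/99$ and $\kappa=1/4$, and every constant reward has welfare below $6\times10^4$. Now use strength $2B$ for $j<50$, strength $B$ at $j=50$, and no reward above. Every round has positive welfare. By symmetry and \eqref{eq:cross} below, the chain leaves state $50$ on average $e^{49B}$ times. This state alone contributes $10^4e^{49B}(1-B/4)/50>7\times10^{23}$.

\section{Conclusions and Future Work}\label{sec:conc}
Welfare accumulated before fixation behaves very differently for constant and for adaptive incentives. With feedback, an institution can increase it exponentially by postponing the success of cooperation. The optimal reward policy above $a_c$ is an extreme case. It maximises welfare and has $\omega\to1$, while almost everyone defects for almost all of an exponentially long transient. Adding a fixed target $\omega\ge\omega_0$ with $\omega_0<1$ therefore does not exclude this policy in large populations.

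These results should be read as a limitation of the objective. For adaptive institutions, it is safer to count each round by its shortfall from full cooperation. This is the case $\lambda=1$, in which no round is profitable. For punishment, Theorem \ref{thm:punish} shows that no smaller fixed charge removes the exponential gain.

We have treated well-mixed populations, a constant payoff difference, and no mutation during the transient. Networks and frequency-dependent games remain open, as does the range $k>\exp(N/\log^3N)$ in Theorem \ref{thm:inspect}, where the two instruments must eventually separate.

\appendix

\section{Proof of the main results: the optimal policy}\label{app:general}

Throughout the appendices, $C$ denotes a positive constant that may change from line to line and does not depend on $N$, the state or $k$. In this appendix the constants are uniform for $a$ in compact subsets of $(0,1)$. We write $x^\pm=\max(\pm x,0)$ and $\varrho=e^{B-s_*}$.

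\begin{lemma}\label{lem:phi}
The equation $sp'(s)=p(s)-p(0)$ has a unique positive solution $s_*$. It depends continuously on $B$, and $B<s_*<2B$. The function $\xi$ is non-negative with zero set $\{0,s_*\}$, and $B/2<\ell<B$. The function $\phi$ is continuous and increasing. Moreover:
\begin{enumerate}
\item[(a)] if $y\le0$, then $\phi(y)=e^By$ and $s(y)=0$;
\item[(b)] if $y>0$, then $0<\phi(y)\le\varrho y$ and $s(y)\ge s_*$;
\item[(c)] uniformly for $y>0$, both $\phi(y)$ and $s(y)$ equal $\log(1+y)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $sp'(s)-p(s)+p(0)$ vanishes at $0$ and has derivative $sp''(s)$. It therefore increases strictly on $(0,B)$ and decreases strictly afterwards. It is negative at $2B$, since $p'(s)>p'(2B)$ for $0<s<2B$. This gives a unique positive zero $s_*\in(B,2B)$, which is simple and hence continuous in $B$.

It follows that $(p(s)-p(0))/s$ has its unique maximum at $s_*$, with value $p'(s_*)=1/(2\gamma)$. Since $\xi(s)=s-2\gamma(p(s)-p(0))$, the claim about $\xi$ follows. We have $B-\ell=\xi(B)>0$. Also $p(s_*)<p(2B)=1-p(0)$, so
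\[
\ell=s_*\,\frac{1/2-p(0)}{p(s_*)-p(0)}>\frac{s_*}2>\frac B2 .
\]

The minimum in \eqref{eq:phi} is attained because $\xi(s)\to\infty$. As a finite-valued minimum of increasing affine functions, $\phi$ is increasing and concave, hence continuous. For $y\le0$, both terms in \eqref{eq:phi} are minimised at $s=0$, which gives (a). For $y>0$, the expression is positive, equals $\varrho y$ at $s_*$, and exceeds $\varrho y$ for $s<s_*$. This gives (b).

For (c), note that $\xi(s)/p(s)=s+O(1)$ and $e^{B-s}=O(1)$ on $s\ge0$. With $s=\log(1+y)+x$, the expression in \eqref{eq:phi} becomes $\log(1+y)+e^{B-x}+x+O(1)$. The value $x=0$ is admissible, and $e^{B-x}+x\to\infty$ as $|x|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Existence and uniqueness.} By \eqref{eq:rec}, each $D_j$ is a continuous increasing function of $D_1$. Since $D_1$ is itself a summand, $D_1\mapsto\sum_jD_j$ is a bijection of $\mathbb R$.

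\emph{Optimality.} Put $V_j=D_1+\dots+D_j$, so that $V_0=V_N=0$. The definition of $\xi$ gives
\begin{equation}\label{eq:w}
\alpha_j-\chi_js=q(s)L_j-p(s)M_j-\chi_j\xi(s).
\end{equation}
Hence
\[
\alpha_j-\chi_js+p(s)D_{j+1}-q(s)D_j=p(s)\chi_j\Big(\phi(y_j)-e^{B-s}y_j-\frac{\xi(s)}{p(s)}\Big)\le0,
\]
with equality at $s=s(y_j)$. The left side, multiplied by $N^2G\nu_j$, is the welfare of the round plus the expected increment of $N^2GV_{X_t}$.

Every policy has $\E\tau<\infty$, because $p(s)\ge p(0)>0$. The welfare of a round is bounded above. We may therefore sum over $t<\min(\tau,T)$, take expectations and let $T\to\infty$. This shows that the welfare from state $j$ is at most $N^2GV_j$, with equality for the stated policy. Finally, $V_1=D_1$ and $V_{N-1}=-D_N$.

\emph{The active states.} Put $\zeta_j=\chi_jy_j=D_j-L_j$, and put $g_j=L_{j+1}-M_j$ for $1\le j\le N-2$. By Lemma \ref{lem:phi}, state $j$ is active exactly when $\zeta_j>0$, and then $s_j\ge s_*$. The recursion reads $\zeta_{j+1}=\chi_j\phi(y_j)-g_j$, so
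\begin{equation}\label{eq:zeta}
\zeta_{j+1}=e^B\zeta_j-g_j\quad\text{if }\zeta_j\le0,\qquad
-g_j<\zeta_{j+1}\le\varrho\zeta_j-g_j\quad\text{if }\zeta_j>0 .
\end{equation}
With $m=N-j$, direct substitution gives
\begin{align}
g_j&=\frac{\kappa\gamma-\varepsilon(2m-1)}{m(m-1)}&&\text{for reward},\label{eq:gr}\\
g_j&=(1-\lambda)\Big(\frac1m+\frac1{m-1}\Big)-\frac{\lambda+\hat\kappa(\ell+\gamma)}{j}-\frac{\lambda+\hat\kappa(\ell-\gamma)}{j+1}&&\text{for punishment}.\label{eq:gp}
\end{align}
The numerator in \eqref{eq:gr} is positive if $\varepsilon\le0$ and increasing in $j$ if $\varepsilon>0$. In \eqref{eq:gp}, $(j+1)g_j$ is increasing in $j$. In both cases there is therefore an index $j_0\in\{1,\dots,N-1\}$ such that $g_j>0$ exactly when $j\ge j_0$.

By \eqref{eq:zeta}, if $j<j_0$ is active then so is $j+1$. If $j\ge j_0$ is inactive then so is $j+1$. The active set is thus either empty or an interval containing $j_0$.
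\end{proof}

We keep the notation $V_j$, $\zeta_j$, $g_j$ and $j_0$. Put $\mu_j=1/j+1/(N-j)=1/(N\nu_j)$. Then $|\alpha_j|$, $\chi_j$, $|L_j|$ and $|M_j|$ are at most $C\mu_j$, and $\sum_j\mu_j=2H_N$. In particular $|g_j|\le C$.

For a stationary policy, let $U_j$ and $U_j'$ be the expected numbers of jumps from $j$ to $j+1$ and from $j$ to $j-1$. Let $J=\Pp(X_\tau=N)-\frac12=\frac12(\rho_C-\rho_D)$. Counting the net crossings of each edge gives
\begin{equation}\label{eq:cross}
U_j'=e^{B-s_j}U_j,\qquad U_j-U'_{j+1}=J\quad(1\le j\le N-2),\qquad U_{N-1}=\tfrac12+J,\qquad U_1'=\tfrac12-J .
\end{equation}

\begin{lemma}\label{lem:upper}
We have
\[
W^*\le CN^2\Big(\log N+\sum_{j=1}^{N-2}g_j^+e^{B(N-j)}\Big)\qquad\text{and}\qquad V_1\le Ce^{BN}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:cross} to the optimal policy. It gives $U_j\le e^BU_{j+1}+\frac12$, so $U_j\le Ce^{B(N-j)}$. The expected number of rounds in state $j$ is $(U_j+U_j')/\nu_j$. By \eqref{eq:w} and \eqref{eq:cross},
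\[
\frac{W^*}{N^2G}=\sum_j(U_j+U_j')(\alpha_j-\chi_js_j)\le\sum_j(U_j'L_j-U_jM_j)=\sum_{j=1}^{N-2}g_jU_j+O(\log N).
\]
This proves the first bound, and hence $V_1+V_{N-1}\le Ce^{BN}$. With no incentive, the jump chain is a walk with a fixed downward bias, which visits each state $O(1)$ times in expectation. Thus $V_{N-1}\ge-C\log N$, and the second bound follows.
\end{proof}

\begin{lemma}\label{lem:zeta}\
\begin{enumerate}
\item[(a)] For $2\le j\le N-1$, we have $\zeta_j^+\le CN\varrho^j+\sum_{l<j}\varrho^{j-1-l}g_l^-$. Moreover $V_1\ge V_{N-1}-CN^2$.
\item[(b)] If $i\ge j_0$ and $\zeta_i\le0$, then $V_{N-1}\ge|\zeta_i|e^{B(N-i)}-C$.
\item[(c)] If $\zeta_i\ge0$, then $\zeta_j^-\le\sum_{l=i}^{j-1}e^{B(j-1-l)}g_l^+$ for $i\le j\le N-1$. In all cases $V_{N-1}\le e^B\zeta_{N-1}^-+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma \ref{lem:upper} gives $y_1\le CNe^{BN}$. By Lemma \ref{lem:phi}, $\chi_1\phi(y_1)\le CN$, so $\zeta_2^+\le CN+g_1^-$. Now iterate $\zeta_{j+1}^+\le\varrho\zeta_j^++g_j^-$, which follows from \eqref{eq:zeta}. In particular $D_j\le CN$ for $2\le j\le N-1$, and these terms sum to $V_{N-1}-V_1$.

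(b) For $j\ge i$, \eqref{eq:zeta} gives $\zeta_{j+1}\le e^B\zeta_j\le0$. Also $V_{N-1}=-D_N=-M_{N-1}-e^B\zeta_{N-1}$.

(c) We have $\chi_j\phi(y_j)\ge-e^B\zeta_j^-$ for every $j$. This gives $\zeta_{j+1}^-\le e^B\zeta_j^-+g_j^+$, which we iterate. It also gives the bound on $V_{N-1}=-D_N$.
\end{proof}

\section{Proof of the main results: reward}\label{app:reward}

\begin{proof}[Proof of Theorem \ref{thm:reward}(1)]
For large $N$ we have $\varepsilon\le-1/C$, so $j_0=1$. With $m=N-j\ge2$, the recursion becomes
\begin{equation}\label{eq:y}
y_{j+1}=\frac{m-1}{m}\,\phi(y_j)-\tilde g_j,\qquad
\tilde g_j=\frac{\kappa\gamma+|\varepsilon|(2m-1)}{\kappa m}\in[1/C,C].
\end{equation}

\emph{The number of active states in terms of $y_1$.} By Lemma \ref{lem:phi}(c), there is a constant $Y\ge16$ such that $y_j\ge Y$ implies $\frac13\log y_j\le y_{j+1}\le2\log y_j$. In that case
\[
y_{j+1}/4\le\log(y_j/4),\qquad 6y_{j+1}\ge\log(6y_j).
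\]
As long as $y_j\ge Y$, each step therefore lowers $\log^*(y_j/4)$ by at least one and lowers $\log^*(6y_j)$ by at most one. The first index with $y_j<Y$ is thus $\log^*y_1+O(1)$. It is at most $\log^*N+O(1)$, because $y_1\le CNe^{BN}$.

Equation \eqref{eq:y} also gives $y_{j+1}\le y_j^+-1/C$, so the sequence is non-positive after $O(1)$ further steps. Hence the active set is $\{1,\dots,h\}$ for some $h\ge0$ with
\begin{equation}\label{eq:h}
h=\log^*y_1+O(1)\le\log^*N+O(1),
\end{equation}
and $y_{h+2}\le-1/C$.

\emph{Lower bound.} We have $\zeta_{h+2}\le-1/(CN)$. Lemma \ref{lem:zeta}(b), followed by (a), shows that both $V_{N-1}$ and $V_1$ are at least $e^{B(N-h)}/(CN)$. Thus $y_1\ge e^{B(N-h)}/C$, and $\log^*y_1=\log^*N+O(1)$. Together with \eqref{eq:h}, this proves (i).

\emph{Upper bound.} For $h\le l\le N-1$ we have
\begin{equation}\label{eq:ratio}
\frac{N-h}{N-l}\le1+l-h .
\end{equation}
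Hence $g_l\le C/(N-l)\le C(1+l-h)/N$. Lemma \ref{lem:zeta}(c) with $i=h$ gives $\zeta_j^-\le Ce^{B(j-h)}/N$ and $V_{N-1}\le Ce^{B(N-h)}/N$. The same bound holds for
\[
V_1=V_{N-1}-\sum_{j=2}^{N-1}(\zeta_j+L_j).
\]
Therefore $SW^*\asymp Ne^{B(N-h)}\asymp Ne^{B(N-\log^*N)}$, and $y_1\asymp e^{B(N-h)}$.

\emph{Proof of (ii).} Lemma \ref{lem:phi}(c) gives $s_1=B(N-h)+O(1)$. For $1\le j<h$, it gives $y_{j+1}=\frac{m-1}ms_j+O(1)$ by \eqref{eq:y}. Since $y_{j+1}>0$ and $s_j\ge s_*$, it follows that $1+y_{j+1}\asymp s_j$. Hence $s_{j+1}=\log s_j+O(1)$.

\emph{Proof of (iii).} By (ii), $s_2=\log N+O(1)$. All active strengths exceed $B$, so
\[
\sum_j(s_j-B)\ge s_1+s_2-2B-B(N-1-h)=\log N+O(1).
\]
By \eqref{eq:omega}, $\omega=1-O(1/N)$. In particular $J\ge0$, and \eqref{eq:cross} gives $U_j\ge e^BU_{j+1}$ for $h\le j\le N-2$. The expected time in state $j$ is $T_j=U_j/(\nu_jp(s_j))$. Using \eqref{eq:ratio}, we obtain
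\[
T_j\le C(1+j-h)e^{-B(j-h)}\,T_h\qquad(j\ge h).
\]
Thus $\sum_jjT_j\le(h+C)\sum_jT_j$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reward}(2)]
With no reward, the chain started at $N-1$ is absorbed at $0$ with probability $(1-e^{-B})/(1-e^{-BN})$. On that event it visits every transient state. Therefore
\[
V_{N-1}\ge(1-e^{-B})\sum_j\alpha_j=(1-e^{-B})H_N .
\]
For large $N$ we have $\varepsilon\ge1/C$, so \eqref{eq:gr} gives $N-j_0=O(1)$. If any state is active, then $j_0$ is active, and Lemma \ref{lem:zeta}(c) with $i=j_0$ gives $V_{N-1}\le C$. This is impossible for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reward}(3)]
Since $\kappa\gamma=(1+\varepsilon)\coth(B/2)$, equation \eqref{eq:gr} gives $N-j_0=m_*+O(1)$. The upper bound follows from Lemma \ref{lem:upper}.

For the lower bound, the policy of never rewarding shows that $V_1\ge0$ and $V_{N-1}\ge1$. Let $j_0<j\le N-2$. The numerator in \eqref{eq:gr} is at least $\kappa\gamma/2$ if $\varepsilon\le\kappa\gamma/(4N)$, and at least $2\varepsilon$ otherwise. In both cases $g_j\ge1/(CN^3)$. Lemma \ref{lem:zeta}(a) gives $\zeta_j^+\le CN\varrho^{j-j_0}$.

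Take $i=j_0+\lceil C_1\log N\rceil$, with $C_1$ a large constant. If $i>N-2$, then $m_*=O(\log N)$ and $V_{N-1}\ge1$ suffices. Otherwise \eqref{eq:zeta} gives $\zeta_{i+1}\le-1/(CN^3)$. Lemma \ref{lem:zeta}(b) and $V_{N-1}\ge1$ then yield
\[
V_{N-1}\ge\frac{e^{B(N-i)}}{CN^3}=e^{Bm_*-O(\log N)}.\qedhere
\]
\end{proof}

\section{Proof of the main results: punishment}\label{app:punish}

\begin{proof}[Proof of Theorem \ref{thm:punish}]
Put $j_*=N(\lambda+\hat\kappa\ell)/(1+\hat\kappa\ell)$. Then $j_*/N$ has a limit in $(0,1)$, and $N-j_*=N(1-\lambda)/(1+\hat\kappa\ell)$. Equation \eqref{eq:gp} can be written as
\begin{equation}\label{eq:gp2}
g_j=\frac{2(1+\hat\kappa\ell)(j-j_*)}{j(N-j)}+O\Big(\frac1{j^2}+\frac1{(N-j)^2}\Big).
\end{equation}
Hence $j_0=j_*+O(1)$, and for all $j$
\begin{equation}\label{eq:gp3}
|g_j|\le\frac{C(1+|j-j_*|)^2}{N^2}.
\end{equation}
Indeed, \eqref{eq:gp3} follows from \eqref{eq:gp2} when $|j-j_*|\le\frac12\min(j_*,N-j_*)$, and from $|g_j|\le C$ otherwise. Lemma \ref{lem:upper} now gives $\widehat{SW}{}^*_\lambda\le Ce^{B(N-j_*)}$.

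By Lemma \ref{lem:zeta}(a) and \eqref{eq:gp3}, there is a constant $C_2$ such that $\zeta_j^+\le C_2/N^2$ for all $j\ge j_0$. By \eqref{eq:gp2}, we can choose $i\ge j_0$ with $i=j_*+O(1)$ and $g_i\ge(C_2+1)/N^2$. Then $\zeta_{i+1}\le-1/N^2$. Lemma \ref{lem:zeta}(b), followed by (a), shows that both $V_{N-1}$ and $V_1$ are at least $e^{B(N-j_*)}/(CN^2)$. This is the matching lower bound.

It also shows that $\zeta_1=V_1-L_1>0$. The active set is therefore an interval $\{1,\dots,h\}$ with $j_0\le h\le i$.
\end{proof}

\section{Proof of the main results: limited monitoring}\label{app:inspect}

\subsection{Absorption under an arbitrary schedule}

\begin{lemma}\label{lem:nash}
There is an absolute constant $C_0$ with the following property. For all large $N$, all integers $T\ge C_0N\log^2N$, every initial state and every deterministic sequence of strengths,
\[
\Pp(\tau\le T)\ge\tfrac12e^{-C_0N^2/T}.
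\]
\end{lemma}

\begin{proof}
Let $\Psi(z)=\min(z^2,|z|)$.

\emph{Step 1: a strengthened Jensen inequality.} Suppose that a bounded random variable $Z$ vanishes on an event $F$ with $\Pp(F)\ge3/4$. We claim that
\begin{equation}\label{eq:jensen}
\log\E e^Z\ge\E Z+\tfrac16\E\Psi(Z).
\end{equation}
Let $Z'=\frac12\max(-1,\min(Z,1))$ and $R=1+Z'-\mathbf 1_F\,\E Z'/\Pp(F)$. Then $R\ge1/2$, $\E R=1$ and $\E[RZ]=\E Z+\frac12\E\Psi(Z)$. By Cauchy--Schwarz, $(\E Z')^2\le\frac14\E[Z'^2]$. Hence
\[
\E[R\log R]\le\E[(R-1)^2]=\E[Z'^2]+\frac{(\E Z')^2}{\Pp(F)}\le\tfrac43\E[Z'^2]\le\tfrac13\E\Psi(Z).
\]
Jensen's inequality under the density $R$ gives $\log\E e^Z\ge\E[RZ]-\E[R\log R]$, which proves \eqref{eq:jensen}.

\emph{Step 2: dissipation.} Put $\Lambda=N/(2H_N^2)$. Let $u$ equal $1$ at $0$ and $N$, and $e^{-\Lambda}$ elsewhere. For $0\le t\le T$, start the chain at $j$ at time $T-t$ and define
\[
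\psi_t(j)=-\log\E\big[u(X_T)\mid X_{T-t}=j\big].
\]
Then $0\le\psi_t\le\Lambda$, $\psi_t(0)=\psi_t(N)=0$, and $\max_j\psi_t(j)$ is non-increasing in $t$. Define
\[
\Gamma_t=\sum_{j=1}^{N-1}\mu_j\psi_t(j),\qquad \mathcal E_t=\sum_{j=0}^{N-1}\Psi(\nabla_j),\qquad\text{where }\nabla_j=\psi_t(j+1)-\psi_t(j).
\]
Let $p,q$ be the probabilities used in round $T-t-1$, and let $X'$ be the state after that round when it starts at $j$. Then $\psi_t(j)-\psi_{t+1}(j)=\log\E e^Z$ with $Z=\psi_t(j)-\psi_t(X')$. The chain stays at $j$ with probability at least $3/4$, so \eqref{eq:jensen} applies. Multiply it by $\mu_j=1/(N\nu_j)$ and sum over $j$. The linear terms telescope, and we get
\[
N(\Gamma_t-\Gamma_{t+1})\ge p\,\psi_t(1)+q\,\psi_t(N-1)+\frac p6\sum_{j=1}^{N-1}\Psi(\nabla_j)+\frac q6\sum_{j=0}^{N-2}\Psi(\nabla_j).
\]
Now $\psi_t(1)\ge\Psi(\nabla_0)$, $\psi_t(N-1)\ge\Psi(\nabla_{N-1})$ and $p+q=1$. Whatever the incentive, it follows that
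\begin{equation}\label{eq:diss}
\Gamma_t-\Gamma_{t+1}\ge\frac{\mathcal E_t}{6N}.
\end{equation}

\emph{Step 3: decay.} Sum the increments $\nabla_l$ from the nearer boundary, and apply Cauchy--Schwarz to those with $|\nabla_l|\le1$. This gives
\begin{equation}\label{eq:point}
\psi_t(j)\le\sqrt{\min(j,N-j)\,\mathcal E_t}+\mathcal E_t .
\end{equation}
Hence $\Gamma_t\le4\sqrt{N\mathcal E_t}+2H_N\mathcal E_t$. If $\mathcal E_t\le N/H_N^2$, this is at most $6\sqrt{N\mathcal E_t}$. Otherwise $\Gamma_t\le\Gamma_0=N/H_N\le\sqrt{N\mathcal E_t}$. In both cases \eqref{eq:diss} yields
\[
\Gamma_t-\Gamma_{t+1}\ge\frac{\Gamma_t^2}{216N^2},\qquad\text{and so}\qquad\Gamma_t\le\frac{216N^2}t .
\]
Summing \eqref{eq:diss} over $\lceil T/2\rceil\le t<T$ shows that some $t$ in this range has $\mathcal E_t\le CN^3/T^2$. By \eqref{eq:point} and $T\ge N$,
\[
\max_j\psi_T(j)\le\max_j\psi_t(j)\le C_3N^2/T
\]
for an absolute constant $C_3$. Therefore $\Pp(\tau\le T)\ge e^{-C_3N^2/T}-e^{-\Lambda}$. If $C_0\ge C_3$ is large enough, the assumption on $T$ makes the second term at most half the first.
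\end{proof}

\subsection{Proof of Theorem \ref{thm:inspect}}

\begin{proof}[Upper bound]
Condition on the policy's randomisation. Divide time into blocks of
\[
T=\lceil2C_0N^2/\log(k+2)\rceil
\]
rounds. In the stated range of $k$, this $T$ satisfies the hypothesis of Lemma \ref{lem:nash}.

Call a block \emph{blind} if it starts before absorption and no inspection is scheduled in it. The next inspection time depends only on earlier readings. So at the start of a block it is already determined whether the block is blind and, if it is, which strengths will be used. By Lemma \ref{lem:nash}, each blind block leads to absorption with conditional probability at least $1/(2\sqrt{k+2})$. Absorption happens only once, so the expected number of blind blocks is at most $2\sqrt{k+2}$. At most $k$ other blocks start before absorption. Thus
\[
\E\tau\le T\big(k+2\sqrt{k+2}\big).
\]
Each round has welfare at most $NG$, and the upper bound follows.
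\end{proof}

\begin{proof}[Lower bound]
\emph{Lotteries.} For small $|v|$, the \emph{$v$-lottery} draws a strength from $\{0,s_*\}$, independently in each round, so that $\E[p(s)-q(s)]=v$. Its drift in state $j$ is $\nu_jv$. Since $\xi$ vanishes at both points, its mean strength is $\ell+\gamma v$. The expected welfare of a round is therefore
\[
Gj\big(1-\kappa(\ell+\gamma v)\big)\quad\text{for reward},\qquad G\big(j-\hat\kappa(N-j)(\ell+\gamma v)\big)\quad\text{for punishment}.
\]
Under our hypotheses there are constants $z_0\in(0,1)$ and $v_0,\eta_0,C_4>0$ with the following property. For large $N$ and $|v|\le v_0$, this welfare is at least $\eta_0N$ when $z_0N\le j<N$, and at least $-C_4N$ always. Fix $\iota\in(0,1/4)$ with $(1-2\iota)\eta_0-2\iota C_4\ge\eta_0/2$. Then:
\begin{itemize}
\item[($*$)] a lottery round has expected welfare at least $\eta_0N/2$ if the state lies in $[z_0N,N)$ with probability at least $1-2\iota$.
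\end{itemize}
Rounds with no incentive have non-negative welfare.

\emph{Launching the population without inspections.} Consider the pure birth chain with jump probabilities $\nu_j$, started at $1$. Its hitting time $\sigma_j$ of $j$ is a sum of independent geometric variables, with
\[
\E\sigma_j=N\sum_{l<j}\mu_l,\qquad\operatorname{Var}\sigma_j\le N^2\sum_l\mu_l^2\le7N^2 .
\]
Fix $z_1\in(z_0,1)$ and a constant $A>0$ with $14/A^2\le\iota/2$. Put $T_1=\lceil\E\sigma_{\lceil z_1N\rceil}+AN\rceil$, so that $T_1\asymp N\log N$. Choose a constant $z_2\in(z_1,1)$ so close to $1$ that $\E\sigma_{\lfloor z_2N\rfloor}\ge T_1+AN$ for large $N$. By Chebyshev's inequality, the pure birth chain lies in $I=[z_1N,z_2N]$ at time $T_1$ with probability at least $1-\iota/2$.

The institution uses strength $B+3\log N$ for the first $T_1$ rounds, at a cost of $O(N^2\log^2N)$. Since then $q\le N^{-3}$, the population can be coupled to agree with a pure birth chain up to time $T_1$ with probability $1-o(1)$. If $X_0=1$, it follows that $X_{T_1}\in I$ with probability at least $1-\iota$. If $X_0=N-1$, the chain is absorbed by time $T_1$ with probability $1-o(1)$.

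Fix $d\in(0,(z_2-z_1)/4]$ such that $I'=[(z_1-d)N,(z_2+d)N]$ lies in $[z_0N,N)$. Let $\nu_-\in(0,1/4]$ be a constant lower bound for $\nu_j$ on $I'$.

\emph{Bounded $k$.} After the launch, use the $0$-lottery for $\lfloor\iota d^2N^2\rfloor$ rounds and then stop all incentives. During the lottery, $X_t$ is a martingale with increments of size at most $1$. By Doob's inequality, it moves by more than $dN$ with probability at most $\iota$. Given $X_0=1$, ($*$) applies to every lottery round. Given $X_0=N-1$, each such round has expected welfare at least $-o(N)$. Hence $W^{(0)}\ge N^3/C$. Since $W^{(k)}\ge W^{(0)}$, this proves the lower bound for $k$ below any fixed constant.

\emph{Large $k$.} Assume $k\ge6$ and $k^{-2}\le\iota$. Put
\[
T=\Big\lfloor\frac{\nu_-^2d^2N^2}{16\log k}\Big\rfloor,
\]
and inspect at the times $T_1+iT$ for $0\le i<k$. If a reading lies outside $I$, stop all incentives for good. Otherwise use the $v$-lottery for the next $T$ rounds, where $|v|=dN/T$ and $v$ points towards the midpoint of $I$. After the last block, stop all incentives. In the stated range of $k$, $T/N\to\infty$ uniformly, so $|v|\le v_0$ for large $N$.

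In a block started in $I$, the displacement of the chain is the sum of the drift term $v\sum_t\nu_{X_t}$ and a martingale with increments of size at most $2$. The drift term has size at most $dN/4$. By the maximal Azuma--Hoeffding inequality, the martingale exceeds $\nu_-dN$ in size during the block with probability at most
\[
2\exp\Big(-\frac{\nu_-^2d^2N^2}{8T}\Big)\le2k^{-2}.
\]
Outside this event the chain stays in $I'$, so the drift term over the whole block has size at least $\nu_-dN$. The final displacement in the direction of $v$ then lies between $0$ and $dN/2$, and the block ends in $I$.

By ($*$), each block that is run has conditional expected welfare at least $\eta_0NT/2$. Each of the $k$ blocks is run with probability at least $\frac12(1-\iota)(1-2/k)\ge\frac14$. Therefore
\[
W^{(k)}\ge\tfrac18\eta_0NTk-O(N^2\log^2N)\ge\frac{N^3k}{C\log k}.\qedhere
\]
\end{proof}

\end{document}
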